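\documentclass{article}
\PassOptionsToPackage{noend}{algorithmic}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,xspace}
\usepackage{algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ecc}{\textsc{ECC}\xspace}
\newcommand{\localecc}{\textsc{Local ECC}\xspace}
\newcommand{\alloc}{\textsc{Allocation}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\E}{\mathbb{E}}

\title{The Approximation Threshold of Overlapping Edge-Colored Clustering\\
Is the Harmonic Number of the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edge-colored clustering groups the nodes of a hypergraph according to the
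categories of its edges. Its overlapping version, \localecc, lets each node join
up to $b$ clusters. On hypergraphs of rank $r$, the best known approximation
ratio for $b\ge2$ has been $\min\{r,b+1\}$. We show that, when the budget is
unrestricted, the approximation threshold for every rank $r$ is exactly
$H_r=1+\frac12+\dots+\frac1r$. A deterministic combinatorial algorithm achieves
$(1+\epsilon)H_r$ in nearly linear time, and every ratio below $H_r$ is NP-hard.
For every pair $(r,b)$, we also prove that the integrality gap of the standard
linear program is exactly $(b+1)\bigl(1-\prod_{j=1}^r\frac{jb}{jb+1}\bigr)$. A
rounding algorithm attains this ratio, and under the Unique Games Conjecture it
cannot be improved by more than a factor of $1+1/b$. Finally, we determine the
exact approximation threshold of minimum submodular cost allocation, with a
matroid constraint at each node, for every family of submodular penalties. It is
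the largest ratio between the Hart--Mas-Colell potential of a penalty and the
penalty itself.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many datasets record group interactions together with a category for each
interaction. \emph{Edge-colored clustering} (\ecc) uses such records to classify
the participants~\cite{angel,amburg}. For example, let the nodes of a hypergraph
be researchers, let each edge be the author set of a paper, and color the edge by
the paper's field. \ecc assigns a field to every researcher so that few papers
have an author outside their field. Since researchers often work in several
fields, Crane, Lavallee, Sullivan, and Veldt~\cite{crane} introduced \localecc, in
which each node may receive up to $b$ colors.

Two guarantees are known for this problem. Crane et al.\ gave a greedy
$r$-approximation algorithm, where the \emph{rank} $r$ is the size of the largest
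edge, and a $(b+1)$-approximation algorithm that rounds a linear program (LP).
Lee, Shin, and An~\cite{lee} obtained the ratio $b+1$ in linear time by the
primal-dual method. They also showed that $b+1$ is the integrality gap of the LP
and is optimal under the Unique Games Conjecture (UGC).

These lower bounds fix the budget and let the rank grow. In applications, however,
the rank is fixed by the data and the budget is chosen by the user. Every
hypergraph in the benchmark of~\cite{crane,lee} has rank at most $85$, and the
budgets tested go up to $32$. Must the guarantee keep getting worse as more
overlap is allowed, until it is no better than that of the greedy algorithm? To our
knowledge, the effect of the rank on the LP has been determined only for $b=1$,
where Veldt~\cite{veldt} showed that the gap is $2-\frac{2}{r+1}$.

In this paper, we show that the right dependence on the rank is exponentially
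smaller than $r$, and we find it exactly. It is the harmonic number
$H_r=\sum_{j=1}^r1/j$. A combinatorial algorithm comes within $(1+\epsilon)H_r$ of
the LP optimum in nearly linear time, for all budgets. For each $r\ge 2$, no
polynomial-time algorithm achieves a ratio below $H_r$ for all budgets unless
$\mathrm{P}=\mathrm{NP}$. The threshold is thus $3/2$ on graphs, $11/6$ at rank
three, and less than $5.03$ at rank $85$.

We then determine how the rank and the budget interact. For all $r$ and $b$, the
integrality gap is
\begin{equation}\label{eq:gamma}
\gamma(r,b):=(b+1)\Bigl(1-\prod_{j=1}^r\frac{jb}{jb+1}\Bigr).
\end{equation}
This equals Veldt's bound at $b=1$, tends to the bound $b+1$ of Lee et al.\ as
$r\to\infty$, and tends to $H_r$ as $b\to\infty$. The upper bound comes from a
procedure that rounds many fractional matroid bases at once with shared
randomness. The procedure never looks at the objective, so it also applies when an
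edge pays an arbitrary submodular penalty for its dissenting nodes. This gives the
optimal ratio for every family of such penalties, monotone or not.

The results are organized as follows.
\begin{enumerate}[-]
\item Section~\ref{sec:harmonic} gives the nearly linear-time algorithm
(Theorem~\ref{thm:fast}) and the matching NP-hardness (Theorem~\ref{thm:np}).
Deferred proofs are in Appendix~\ref{app:harmonic}.
\item Section~\ref{sec:round} gives the $\gamma(r,b)$-approximation algorithm
(Theorem~\ref{thm:round}), the matching integrality gap (Theorem~\ref{thm:gap}),
and UGC-hardness below $\frac{b}{b+1}\gamma(r,b)$ (Theorem~\ref{thm:ugc}).
Deferred proofs are in Appendix~\ref{app:round}.
\item Section~\ref{sec:general} gives the classification of submodular penalties
(Theorem~\ref{thm:general}), which is proved in Appendix~\ref{app:general}.
\end{enumerate}

\paragraph*{Related work.}
Our algorithms build on potential functions from cost-sharing
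games~\cite{rosenthal,hart,syrgkanis} and on correlated
rounding~\cite{kt,cvz,ma}. Our reductions build on those of Feige~\cite{feige} and
of Austrin and Mossel~\cite{am}. Appendix~\ref{app:related} describes the closest
results and the ideas taken from them.

\section{Problem definitions}\label{sec:defn}

Let $G=(V,E)$ be a hypergraph, possibly with parallel edges, and let $C$ be a set
of $k$ colors. Every edge $e$ has a color $c_e\in C$ and a positive integer weight
$w_e$. Under a coloring $\sigma:V\to2^C$, node $v$ is \emph{denied} color $c$ if
$c\notin\sigma(v)$. An edge $e$ is a \emph{mistake} if one of its nodes is denied
$c_e$.

\begin{definition}
In \localecc, each node $v$ also has an integer budget $b_v\ge1$. We seek a
coloring $\sigma$ with $|\sigma(v)|\le b_v$ for all $v$ that minimizes
$\cost(\sigma)$, the total weight of its mistakes.
\end{definition}

Our algorithms handle this general form. Our lower bounds for \localecc hold even
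with unit weights and equal budgets. We write $b:=\max_vb_v$, $r:=\max_e|e|$,
$N:=\sum_e|e|$, and $W:=\sum_ew_e$. We assume that $r\ge2$ and that every node and
color occurs in some edge. Let $\delta_c(v)$ be the set of edges of color $c$ that
contain $v$, and let $C_v:=\{c\mid\delta_c(v)\neq\emptyset\}$. For a vector $p$
indexed by nodes, $p(A):=\sum_{v\in A}p_v$.

For $A\subseteq V$, let $f_c(A)$ be the total weight of the edges of color $c$
that meet $A$. The \emph{Lov\'asz extension} of a set function $f$ is
$\hat f(x):=\int_0^1f(\{v\mid x_v\ge\theta\})\,d\theta$. We write the LP
of~\cite{crane,lee} with variables $z_{v,c}$ indicating that $v$ is denied $c$:
\[
\LP:=\min\Bigl\{\sum_{e\in E}w_e\max_{v\in e}z_{v,c_e}\ \Bigm|\
z\in[0,1]^{V\times C},\ \sum_{c\in C}(1-z_{v,c})\le b_v\ \ \forall v\in V\Bigr\}.
\]
Its objective equals $\sum_c\hat f_c(z_{\cdot,c})$, and $\LP$ is at most the
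optimal cost $\OPT$.

\section{Proposed algorithms}\label{sec:alg}

\subsection{Local ECC with arbitrary budgets}\label{sec:harmonic}

The first algorithm is a local search whose last round yields a lower bound on
$\LP$. It keeps, for each node $v$, a set $D_v\subseteq C_v$ of exactly
$\max\{0,|C_v|-b_v\}$ denied colors. Let $S_c:=\{v\mid c\in D_v\}$, so that the
current cost is $\sum_cf_c(S_c)$.

The search is guided by a potential in which an edge with $j$ dissenting nodes
counts about $H_j$ times. Let $\epsilon\le1/8$ be a power of $1/2$. For
$1\le j\le r$, let $h_j$ be $1/j$ rounded up to $1+\log_2(1/\epsilon)$ significant
binary digits. The sequence $h_j$ is nonincreasing, satisfies
$1/j\le h_j\le(1+\epsilon)/j$, and takes $O(\epsilon^{-1}\log r)$ distinct values.
Define
\[
\Phi_c(A):=\sum_{e:\,c_e=c}w_e\bigl(h_1+\dots+h_{|e\cap A|}\bigr),\qquad
\Phi:=\sum_c\Phi_c(S_c).
\]
Each $\Phi_c$ is monotone and subadditive, and
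$f_c\le\Phi_c\le(1+\epsilon)H_rf_c$.

A round begins by splitting the weight of each mistake among the nodes that cause
it. For each $c\in D_v$, node $v$ receives a \emph{token} $(v,c)$ whose
\emph{price} is $\sum_{e\in\delta_c(v)}w_eh_{|e\cap S_c|}$. Prices stay fixed
during the round. Each is at least $1/r$, and their total $\Pi$ lies between the
current cost and $1+\epsilon$ times that cost. The colors are then visited one at
a time. A group of nodes may spend one token each to be denied the visited color
instead, provided that the tokens more than pay for the group's potential. The next
lemma, proved in Appendix~\ref{app:flow}, finds such a group and leaves no much
better group behind.

\begin{lemma}\label{lem:flow}
Let $c\in C$ and $N_c:=\sum_{e:c_e=c}|e|$. Suppose each node $v$ with $c\in C_v$
makes an offer $o_v\in\{0\}\cup[1/r,\infty)$, the other nodes offer $0$, and
$o(V)\le2W$. With $O(\epsilon^{-2}N_c\,\mathrm{polylog}(NW/\epsilon))$ arithmetic
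operations, we can find a set $A$ of nodes with positive offers such that
\begin{enumerate}[(i)]
\item $\Phi_c(A)\le(1-\epsilon)\,o(A)$, and
\item $(1-2\epsilon)\,o(T)\le\Phi_c(T)$ for every $T\subseteq V\setminus A$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[H]
\caption{Combinatorial algorithm for \localecc}\label{alg:fast}
\begin{algorithmic}
\STATE choose the sets $D_v$ arbitrarily
\REPEAT
  \STATE $\sigma(v)\gets C_v\setminus D_v$ for all $v\in V$
  \STATE discard all tokens and issue new ones; let $\Pi$ be their total price
  \FOR{$c\in C$}
    \STATE each $v$ with $c\in C_v$ offers the token $(v,c)$ if it holds it, and
    otherwise its most expensive token
    \STATE $o_{v,c}\gets$ the price of the token offered by $v$, or $0$ if there
    is none
    \STATE $A_c\gets$ the set given by Lemma~\ref{lem:flow} for the offers
    $o_{\cdot,c}$
    \STATE each $v\in A_c$ spends its offered token $(v,c')$ and sets
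    $D_v\gets(D_v\setminus\{c'\})\cup\{c\}$
  \ENDFOR
\UNTIL{the tokens spent in this round have total price at most $\epsilon\Pi$}
\RETURN $\sigma$
\end{algorithmic}
\end{algorithm}

When $c$ is visited, we have $c\in D_v$ exactly if $v$ holds the token $(v,c)$.
Hence $|D_v|$ never changes, and $\sigma$ is feasible. Note that the output is the
coloring from the \emph{start} of the last round.

We first bound the number of rounds. Let $S_c$ denote the set at the start of a
round, and let $R_c\subseteq S_c$ consist of the nodes that spend their token of
color $c$ during the round. The round replaces $S_c$ by
$(S_c\setminus R_c)\cup A_c$. Since $h$ is nonincreasing,
$\Phi_c(S_c)-\Phi_c(S_c\setminus R_c)$ is at least the total price of the spent
tokens of color $c$. Adding $A_c$ raises the potential by at most $\Phi_c(A_c)$.
By Property~(i), $\Phi$ therefore falls by at least $\epsilon$ times the total
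price spent. In every round but the last, this decrease exceeds
$\epsilon^2\Pi\ge\epsilon^2\Phi/(2H_r)$, and $1\le\Phi\le2H_rW$ at the start of the
round. So there are $O(\epsilon^{-2}H_r\log(rW))$ rounds. Each node sorts its
tokens once per round, and all numbers have $O(\log(NW/\epsilon))$ bits. A round
thus takes $O(\epsilon^{-2}N\,\mathrm{polylog}(NW/\epsilon))$ time.

Now consider the end of the last round. Let $\Pi_v$ be the total price of the
tokens that $v$ still holds, and let $\alpha_v$ be the highest of these prices (or
$0$ if there are none). By the stopping rule,
$\sum_v\Pi_v\ge(1-\epsilon)\cost(\sigma)$. With $D_v$ denoting the final set,
define
\[
q_{v,c}:=\begin{cases}
\text{the price of }(v,c)&\text{if $v$ still holds the token $(v,c)$},\\
\alpha_v&\text{if }c\in C_v\setminus D_v,\\
0&\text{otherwise.}
\end{cases}
\]
These numbers play the role of a dual solution. If $v\in A_c$, then $c\in D_v$ and
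$v$ holds no token $(v,c)$, so $q_{v,c}=0$.

We claim that $q_{v,c}\le o_{v,c}$ always holds. In the first case of the
definition, $v$ offered $(v,c)$ itself. In the second case, if $v$ did not hold
$(v,c)$ when $c$ was visited, it offered its most expensive token, whose price is
at least $\alpha_v$. If it did hold and offer $(v,c)$, then it spent that token on
a later color, because $c\notin D_v$ at the end. The token was then the most
expensive one that $v$ held, so again $o_{v,c}\ge\alpha_v$. This proves the claim.
By Property~(ii), every $T\subseteq V$ now satisfies
\begin{equation}\label{eq:dual}
\sum_{v\in T}q_{v,c}\le\sum_{v\in T\setminus A_c}o_{v,c}
\le\frac{\Phi_c(T)}{1-2\epsilon}\le\frac{1+\epsilon}{1-2\epsilon}H_rf_c(T).
\end{equation}

Let $z$ be an optimal LP solution. If $\alpha_v>0$, then
$|C_v\setminus D_v|=b_v$. Hence $\sum_cq_{v,c}=\Pi_v+b_v\alpha_v$ for every $v$.
Since $q_{v,c}\le\alpha_v$, the budget constraint gives
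$\sum_cq_{v,c}(1-z_{v,c})\le b_v\alpha_v$. Subtracting, we get
$\Pi_v\le\sum_cq_{v,c}z_{v,c}$. Integrating~\eqref{eq:dual} over the level sets of
$z_{\cdot,c}$ yields
\[
(1-\epsilon)\cost(\sigma)\le\sum_c\sum_vq_{v,c}z_{v,c}
\le\frac{1+\epsilon}{1-2\epsilon}H_r\sum_c\hat f_c(z_{\cdot,c})
=\frac{1+\epsilon}{1-2\epsilon}H_r\cdot\LP .
\]
As $\epsilon\le1/8$, this gives $\cost(\sigma)\le(1+6\epsilon)H_r\cdot\LP$.
Rescaling $\epsilon$ proves the following theorem.

\begin{theorem}\label{thm:fast}
For every $\epsilon\in(0,1)$, a deterministic algorithm finds a solution to
\localecc of cost at most $(1+\epsilon)H_r\cdot\LP$ in
$O(\epsilon^{-4}N\,\mathrm{polylog}(NW/\epsilon))$ time.
\end{theorem}

The constant $H_r$ is optimal for each individual rank. The proof is in
Appendix~\ref{app:np}.

\begin{theorem}\label{thm:np}
For every $r\ge2$ and $\epsilon>0$ there is $b_0$ such that, for every fixed
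$b\ge b_0$, it is NP-hard to approximate \localecc with rank at most $r$ and
budget $b$ within a factor of $H_r-\epsilon$.
\end{theorem}

\subsection{Local ECC with a bounded budget}\label{sec:round}

For a given budget, LP rounding does better than $H_r$. The nodes of an edge
should be denied its color together as often as possible. At the same time, each
node must be denied a prescribed number of \emph{distinct} colors. We handle the
second requirement in the language of matroids, which Section~\ref{sec:general}
also needs.

Suppose each node $v$ has a matroid on $C$ and a point $z_{v,\cdot}$ in its base
polytope. We can write this point as a convex combination
$\sum_i\lambda_{v,i}\mathbf 1_{B_{v,i}}$ of polynomially many bases in polynomial
time~\cite{gls}. By Brualdi's theorem~\cite{brualdi}, any two bases $A,B$ admit a
bijection $\pi_{A,B}:A\setminus B\to B\setminus A$ such that $B-\pi_{A,B}(c)+c$ is
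a base for each $c\in A\setminus B$. We compute it by a fixed bipartite matching
algorithm. For uniform matroids, any bijection will do.

The algorithm keeps the coefficients $\lambda_{v,i}$ fixed and changes the bases.
It grows a set $D_v$ of \emph{accepted} colors, which is contained in every base of
$v$. The \emph{residual} $\zeta_{v,c}$ is $\sum_{i:c\in B_{v,i}}\lambda_{v,i}$ if
$c\notin D_v$, and $0$ otherwise.

\begin{algorithm}[H]
\caption{Simultaneous rounding of fractional bases}\label{alg:round}
\begin{algorithmic}
\STATE $D_v\gets\emptyset$ for all $v\in V$
\WHILE{some residual is positive}
  \STATE draw $c\in C$ and $\theta\in(0,1]$ uniformly at random
  \FOR{each $v$ with $\zeta_{v,c}\ge\theta$}
    \STATE pick an index $i$ with $c\in B_{v,i}$, with probability
    $\lambda_{v,i}/\zeta_{v,c}$; let $A\gets B_{v,i}$
    \STATE replace each base $B$ of $v$ that misses $c$ by $B-\pi_{A,B}(c)+c$
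    \STATE $D_v\gets D_v\cup\{c\}$
  \ENDFOR
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Let $S_c:=\{v\mid c\in D_v\}$ as before, and define, for $x\in[0,1]$,
\[
g(x):=1-\prod_{j=1}^r\frac{j(1-x)}{j(1-x)+x}.
\]
The next two lemmas are proved in Appendices~\ref{app:roundlemma}
and~\ref{app:concave}.

\begin{lemma}\label{lem:round}
Algorithm~\ref{alg:round} runs in expected polynomial time and returns bases $D_v$
with $\Pr[c\in D_v]=z_{v,c}$. For every color $c$ and every nonempty set $U$ of at
most $r$ nodes, $\Pr[U\cap S_c\neq\emptyset]\le g(\max_{v\in U}z_{v,c})$.
\end{lemma}

\begin{lemma}\label{lem:concave}
The function $g$ is concave, $g(0)=0$, $g'(0)=H_r$, and $g'>0$ on $[0,1)$.
\end{lemma}

Since $g(x)\le H_rx$, rounding an LP solution directly gives the ratio $H_r$. The
loss is largest for small values, so we first push these toward zero. Let
$d:=b+1$ and $\gamma:=\gamma(r,b)$, and note that $\gamma=d\,g(1/d)$. By
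concavity, $\kappa:=\gamma/g'(1/d)\ge1$. Given an optimal LP solution $z$, let
$z'_{v,c}$ be the point of $[0,1]$ nearest to
\[
\frac1d+\kappa\Bigl(z_{v,c}-\frac1d\Bigr).
\]
If $z'_{v,c}>0$, the tangent to $g$ at $1/d$ shows that
$g(z'_{v,c})\le\gamma/d+\gamma(z_{v,c}-1/d)=\gamma z_{v,c}$. The same bound is
trivial if $z'_{v,c}=0$.

The vector $z'$ still respects the budgets. Fix $v$, and let $m$ be the number of
colors with $z'_{v,c}<1$. If $m\le b_v$, there is nothing to prove. Otherwise
$mb/d\ge(b_v+1)\frac{b_v}{b_v+1}=b_v$. Each of the $m$ colors satisfies
$1-z'_{v,c}\le\kappa(1-z_{v,c})-(\kappa-1)b/d$, so
\[
\sum_c(1-z'_{v,c})\le\kappa b_v-(\kappa-1)\,mb/d\le b_v .
\]
Decrease entries of $z'$ until $\sum_cz'_{v,c}=\max\{0,k-b_v\}$ for every $v$. Now
$z'_{v,\cdot}$ lies in the base polytope of a uniform matroid. Run
Algorithm~\ref{alg:round} on $z'$ and output $\sigma(v):=C\setminus D_v$. By
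Lemma~\ref{lem:round}, each edge $e$ is a mistake with probability at most
$\gamma\max_{v\in e}z_{v,c_e}$. We have shown the following.

\begin{theorem}\label{thm:round}
A randomized algorithm finds, in expected polynomial time, a feasible solution to
\localecc of expected cost at most $\gamma(r,b)\cdot\LP$.
\end{theorem}

No rounding of this LP does better, and under the UGC no algorithm does much
better. The proofs are in Appendices~\ref{app:gap} and~\ref{app:ugc}.

\begin{theorem}\label{thm:gap}
For all $r\ge2$ and $b\ge1$, the integrality gap of the LP on instances with rank
at most $r$ and budget $b$ is exactly $\gamma(r,b)$.
\end{theorem}

\begin{theorem}\label{thm:ugc}
For all $r\ge2$, $b\ge2$, and $\epsilon>0$, it is UGC-hard to approximate
\localecc with rank at most $r$ and budget $b$ within a factor of
$\frac{b}{b+1}\gamma(r,b)-\epsilon$.
\end{theorem}

\paragraph*{Final remarks.}
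Since $\gamma(r,b)<b+1$, the thresholds in Theorems~\ref{thm:round}
and~\ref{thm:ugc} differ additively by less than $1$. On graphs,
$\gamma(2,b)=\frac{3b+1}{2b+1}$, which rises from $4/3$ to $3/2$ as the budget
grows.

\subsection{General submodular penalties}\label{sec:general}

The penalty of an edge need not be all or nothing. It may depend on how many of
its nodes dissent, or on which ones do. Let $\Gamma$ be any family of nonnegative,
rational-valued submodular functions with $f(\emptyset)=0$, each on its own finite
ground set.

\begin{definition}
An instance of $\alloc(\Gamma)$ consists of nodes $V$, colors $C$, a matroid on
$C$ for each node, and a list of \emph{terms}. A term has a color $c$, a weight
$w\ge0$, a function $f\in\Gamma$ given by its table, and a set $e\subseteq V$
identified with the ground set of $f$. We choose a base $D_v$ for each node. The
term then costs $w\,f(\{v\in e\mid c\in D_v\})$, and the total cost is to be
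minimized.
\end{definition}

With rank-one matroids, this is minimum submodular cost allocation~\cite{ce} with
costs built from $\Gamma$. For a set $S$, let $S_p$ keep each element of $S$
independently with probability $p$. The \emph{Hart--Mas-Colell
potential}~\cite{hart} of $f$ is
\[
P_f(S):=\int_0^1\frac{\E f(S_p)}{p}\,dp .
\]
Let $\rho(\Gamma)$ be the least $\rho\ge1$ such that $P_f(S)\le\rho f(S)$ for all
$f\in\Gamma$ and all $S$, or $\infty$ if there is none.

\begin{theorem}\label{thm:general}
If $\rho(\Gamma)<\infty$, then $\alloc(\Gamma)$ has a randomized
$\rho(\Gamma)$-approximation algorithm. For every $\Gamma$ and every
$1\le\rho<\rho(\Gamma)$, it is NP-hard to approximate $\alloc(\Gamma)$ within a
factor of $\rho$, even if each node chooses a single color from a list.
\end{theorem}

\paragraph*{Final remarks.}
If $f(S)=\psi(|S|)$, then $P_f(S)=\sum_{j=1}^{|S|}\psi(j)/j$. The mistake penalty
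on $r$ nodes thus has threshold $H_r$. The linear penalty, which the greedy
algorithm of~\cite{crane} minimizes exactly, has threshold $1$. For
$0<\alpha<1$, the penalty $|S|^\alpha$ on edges of unbounded size has threshold
$1/\alpha$. Any family of monotone penalties on at most $r$ nodes has threshold at
most $H_r$, because $\E f(S_p)\le(1-(1-p)^r)f(S)$.

\section{Conclusion and discussion}

At rank $r$, overlapping edge-colored clustering has approximation threshold
$H_r$, and a combinatorial algorithm approaches this threshold in nearly linear
time. The integrality gap is now known for every rank and budget. The harmonic
number is one case of a formula that covers all submodular penalties.

We have not found the exact hardness threshold when both $r$ and $b$ are fixed.
Under the UGC it lies between $\frac{b}{b+1}\gamma(r,b)$ and $\gamma(r,b)$, and the
lower bound says little for very small $b$. It is also open whether
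$\gamma(r,b)$ can be approached in nearly linear time. Finally, our results are
theoretical, and Algorithm~\ref{alg:fast} has not been evaluated experimentally.

\appendix

\section{Related work}\label{app:related}

\ecc was introduced for graphs in~\cite{angel} and for hypergraphs
in~\cite{amburg}. Recent work gives a combinatorial $(2-2/k)$-approximation
algorithm for $b=1$~\cite{han} and studies node deletion at a
price~\cite{sairam}. The reduction of Lee et al.~\cite{lee}, combined with the
hardness of hypergraph vertex cover due to Karthik C.~S. and Minzer~\cite{km},
shows that the ratio $b+1-\epsilon$ is NP-hard for $b\ge3$ when the rank is
unrestricted.

For monotone submodular cost allocation, the ratios $1+\ln|V|$~\cite{st,ce} and
$k/2$~\cite{mizutani} are known. Without monotonicity, the problem in general
admits no finite ratio unless $\mathrm P=\mathrm{NP}$~\cite{ev}. In cost-sharing
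games with submodular costs, $P_f$ is used to show that a good equilibrium
exists~\cite{rs,klimm}. That argument takes a global minimizer of the potential and
is not algorithmic. The result closest to the positive half of
Theorem~\ref{thm:general} is due to Syrgkanis~\cite{syrgkanis}. For matroid games
in which the cost of a resource depends only on the \emph{number} of its users,
his greedy algorithm finds a solution whose cost is at most the potential of the
optimum. The functions $f_c$ of \ecc depend on who the users are.

Algorithm~\ref{alg:fast} uses Rosenthal's potential~\cite{rosenthal}, which Gupta,
Lee, and Li~\cite{gll} used to guide local search for set cover. Its moves resemble
the expansion moves of~\cite{bvz}. Lemma~\ref{lem:flow} combines sparse gadgets for
concave functions of cardinality~\cite{vbk} with truncated blocking flows, as used
for densest subgraphs in~\cite{cqt}.

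Algorithm~\ref{alg:round} combines the shared draws of Kleinberg and
Tardos~\cite{kt} with base exchanges in the style of swap rounding~\cite{cvz}. The
result closest to Lemma~\ref{lem:round} is due to Ma~\cite{ma}. When each of $r$
agents picks a single item, he bounds the probability that an item is used by
$1+\ln r$ times its largest marginal, also through Poisson processes.
Lemma~\ref{lem:round} lets each agent pick a matroid base and gives the bound
needed for the exact gap. Guarantees for set cover that depend on both set size
and frequency appear in~\cite{ss}. The product in~\eqref{eq:gamma} also occurs in
the Caro--Tuza bound for hypergraph independent sets~\cite{carotuza}.

Lemma~\ref{lem:feige} below is a form of Feige's theorem~\cite{feige}, and we
include a proof only to have the exact statement we need. The use of its whole
coverage curve follows~\cite{flt,cfj}. The use of pairwise independence in
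Appendix~\ref{app:ugc} follows~\cite{am}.

\section{Technical details and proofs deferred from
Section~\ref{sec:harmonic}}\label{app:harmonic}

\subsection{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

Since $\Phi_c$ is monotone, we may ignore the nodes that offer $0$. Put
$p_v:=(1-2\epsilon)o_v\ge1/(2r)$. Let $a_t:=h_t-h_{t+1}$ for $1\le t\le r$, with
$h_{r+1}:=0$. Only $O(\epsilon^{-1}\log r)$ of the $a_t$ are nonzero, and
\[
\Phi_c(A)=\sum_{e:\,c_e=c}\ \sum_tw_ea_t\min\{|e\cap A|,t\}.
\]
Build a network with a vertex for each node and a vertex $(e,t)$ for each edge $e$
of color $c$ and each $t$ with $a_t>0$. The source has an arc of capacity $p_v$ to
each node $v$. Each $v\in e$ has an arc of capacity $w_ea_t$ to $(e,t)$, and
$(e,t)$ has an arc of capacity $tw_ea_t$ to the sink. The network has
$M=O(\epsilon^{-1}N_c\log r)$ arcs.

Let $K:=\lceil\log_{1+\epsilon}(4rW)\rceil$ and run $2K+3$ phases of Dinic's
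blocking flow algorithm. Each phase takes $O(M\log M)$ operations~\cite{sleator}.
Afterwards, the residual distance from the source to the sink exceeds $2K+3$. Let
$A^j$ be the set of nodes at residual distance at most $2j+1$ from the source.

If $T$ is disjoint from $A^0$, all source arcs into $T$ are saturated. Then $p(T)$
equals the flow leaving $T$. At most $w_ea_t\min\{|e\cap T|,t\}$ of this flow
enters $(e,t)$, so $p(T)\le\Phi_c(T)$. Hence every $A^j$ has Property~(ii).

Next let $j\le K$ and consider a vertex $(e,t)$. If all arcs from $A^j$ into it are
saturated, it receives $w_ea_t|e\cap A^j|$ units of flow from $A^j$. Otherwise it
is at residual distance at most $2j+2$. In that case its sink arc is saturated,
and every node that sends it flow lies in $A^{j+1}$. Either way, it receives at
least $w_ea_t\min\{|e\cap A^j|,t\}$ units from $A^{j+1}$. Summing over $(e,t)$
gives $\Phi_c(A^j)\le p(A^{j+1})$.

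If $A^0=\emptyset$, return $\emptyset$. Otherwise $p(A^0)\ge1/(2r)$ and
$p(A^{K+1})\le2W$, so some $j\le K$ has $p(A^{j+1})\le(1+\epsilon)p(A^j)$. Then
$\Phi_c(A^j)\le(1+\epsilon)(1-2\epsilon)o(A^j)\le(1-\epsilon)o(A^j)$, and we return
$A^j$. \qed

\subsection{From set systems to Local ECC}\label{app:systems}

All our lower bounds use one construction. A \emph{set system} is a finite set $X$
with a probability measure $\mu$ of full support and a family $(X_c)_{c\in C}$ of
nonempty subsets. It has \emph{frequency at most $K$} if each element lies in at
least one and at most $K$ of the sets. For $F\subseteq C$, let
$\size(F):=\sum_{c\in F}\mu(X_c)$ and $\cov(F):=\mu(\bigcup_{c\in F}X_c)$. Write
$t_+:=\max\{t,0\}$. For an integer $d\ge2$, the system is
\emph{$(d,\eta)$-random-like} if
\[
\cov(F)\le1-\bigl(1-\size(F)/d\bigr)_+^d+\eta\qquad\text{for all }F\subseteq C .
\]

For a polynomial $\varphi$ with $\varphi(0)=0$, let
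$J_d(\varphi):=d\int_0^1\varphi(t^{d-1})\,dt$. Substituting $p=t^{d-1}$ and using
dominated convergence, we get
\begin{equation}\label{eq:limit}
\lim_{d\to\infty}J_d(\varphi)=\int_0^1\frac{\varphi(p)}{p}\,dp .
\end{equation}
For $\varphi_r(p):=1-(1-p)^r$, this limit is $H_r$. Moreover,
$J_{b+1}(\varphi_r)=\gamma(r,b)$. Indeed, integration by parts shows that
$I_r:=\int_0^1(1-t^b)^r\,dt$ satisfies $I_r=rb(I_{r-1}-I_r)$, so
$I_r=\prod_{j=1}^r\frac{jb}{jb+1}$.

\begin{lemma}\label{lem:major}
In a $(d,\eta)$-random-like system, let $X$ be partitioned into sets
$S_c\subseteq X_c$, and put $p_c:=\mu(S_c)/\mu(X_c)$. If $\varphi$ is a polynomial
that is concave on $[0,1]$ with $\varphi(0)=0$, then
\[
\sum_c\mu(X_c)\varphi(p_c)\ge J_d(\varphi)-\eta\,(\varphi'(0)-\varphi'(1)).
\]
\end{lemma}

\begin{proof}
Fix $\tau\in[0,1]$. Let $F:=\{c\mid p_c>\tau\}$ and $q:=\min\{1,\size(F)/d\}$. Then
\begin{align*}
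\sum_c\mu(X_c)(p_c-\tau)_+&\le\cov(F)-\tau\,\size(F)\le1-(1-q)^d-\tau dq+\eta\\
&=d\int_{1-q}^1(t^{d-1}-\tau)\,dt+\eta\le d\int_0^1(t^{d-1}-\tau)_+\,dt+\eta .
\end{align*}
We also have $\sum_c\mu(X_c)p_c=1=d\int_0^1t^{d-1}\,dt$. The lemma follows from
Taylor's formula $\varphi(p)=\varphi'(0)p+\int_0^1(p-\tau)_+\varphi''(\tau)\,d\tau$,
since $\varphi''\le0$.
\end{proof}

Given a system of frequency at most $b+1$, its \emph{tuple instance} of \localecc
has node set $X$ and budget $b$. For every $c$ and every
$(v_1,\dots,v_r)\in X_c^r$, it has an edge $\{v_1,\dots,v_r\}$ of color $c$ and
weight $\mu(X_c)^{1-r}\prod_i\mu(v_i)$. If the nodes denied $c$ form a $p$ fraction
of $X_c$ under $\mu$, then the mistakes of color $c$ weigh $\mu(X_c)\varphi_r(p)$.
We also give each node singleton edges of fresh colors, of weight $r$ each, until
it has exactly $b+1$ incident colors.

\begin{lemma}\label{lem:tuple}
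The tuple instance has $\OPT\le\size(F)+r(1-\cov(F))$ for every subfamily $F$. If
the system is $(d,\eta)$-random-like, then $\OPT\ge J_d(\varphi_r)-r\eta$.
\end{lemma}

\begin{proof}
For the upper bound, deny each node one color whose set contains it, choosing from
$F$ whenever possible. Use $\varphi_r\le1$ for the colors in $F$ and
$\varphi_r(p)\le rp$ for the others.

For the lower bound, note that every node is denied some incident color. If one is
denied a fresh color, the cost is at least $r\ge J_d(\varphi_r)$. Otherwise, put
each node in $S_c$ for one incident color $c$ that it is denied. Since $\varphi_r$
is increasing, Lemma~\ref{lem:major} gives the bound.
\end{proof}

To obtain unit weights, multiply all weights by $|E|/\eta$, round them up, and
replace each edge by that many parallel copies. On the original scale, every
integral or fractional cost changes by at most $\eta$. For fixed $r$, $b$, and
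$\eta$, the instance has size polynomial in that of the system. We therefore
ignore this conversion below.

\subsection{Proof of Theorem~\ref{thm:np}}\label{app:np}

A \emph{label cover} instance is a bipartite graph with sides $U$ and $Y$, without
isolated vertices, and with a map $\pi_{uy}:[R]\to[R]$ on each edge. A labeling
$\ell$ satisfies the edge $uy$ if $\pi_{uy}(\ell(u))=\ell(y)$. The \emph{value} is
the largest fraction of edges that a labeling satisfies. For every $\delta>0$
there is an $R$ for which it is NP-hard to distinguish value $1$ from value at most
$\delta$~\cite{almss,raz}.

A \emph{random $m$-star} $(y,u_1,\dots,u_m)$ is obtained by picking $y\in Y$ with
probability proportional to its degree, and then $m$ independent uniform neighbors
of $y$. Each $u_iy$ is a uniform edge. Let $\nu$ be the distribution of $u_i$.
Replacing each vertex of $U$ by $M$ twins preserves the value, so for any constant
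$M$ we may assume that $\Pr[u_i=u\mid y]\le1/M$ for all $u$ and $y$.

\begin{lemma}[after Feige~\cite{feige}]\label{lem:feige}
For every $\eta>0$ there is a $K$ such that it is NP-hard to distinguish the
following cases for set systems of frequency at most $K$.
\begin{enumerate}[(a)]
\item Some subfamily partitions $X$.
\item The system is $(d,\eta)$-random-like for every $d\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $m$ with $(1-1/m)^{-2}\le1+\eta/3$, and then $L$ with $(1-1/m)^L\le\eta/3$.
Take a label cover instance with $\delta:=\eta/(3m^2L^2)$ and $M:=m^2$. A random
element of $X$ consists of a random $m$-star and a uniform function $a:[R]\to[m]$.
For $u\in U$ and $l\in[R]$, the set $X_{(u,l)}$ contains this element if there is
an $i$ with $u_i=u$ and $a(\pi_{uy}(l))=i$. Each element lies in at most $K:=mR$
sets.

If $\ell$ satisfies all edges, the sets $X_{(u,\ell(u))}$ partition $X$: an element
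lies only in the one with $u=u_i$ for $i=a(\ell(y))$. In particular, an element
that lies in no set certifies that the value is not $1$, so we may disregard
instances with such an element.

Now suppose the value is at most $\delta$, and fix a subfamily $F$. Let
$\Lambda_u:=\{l\mid(u,l)\in F\}$ and $t:=\E_{u\sim\nu}|\Lambda_u|$. Counting only
the stars that contain $u$ exactly once, we get
$\mu(X_{(u,l)})\ge(1-1/M)^{m-1}\nu(u)\ge(1-1/m)\nu(u)$. Hence
$s:=\size(F)\ge(1-1/m)t$.

Condition on the star and let $n:=\sum_i|\Lambda_{u_i}|$. If the $m$ sets
$\pi_{u_iy}(\Lambda_{u_i})$ are pairwise disjoint, the element is uncovered with
probability at least $(1-1/m)^n$. If $n>L$, it is uncovered with probability at
least $0\ge(1-1/m)^n-\eta/3$.

In the remaining case, two lists of size at most $L$ have intersecting images.
Let $\beta$ be the probability that this happens for $u_1$ and $u_2$. Label each
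$u$ by a random member of $\Lambda_u$, and each $y$ by the image of a random
member of the list of a random neighbor (arbitrarily if a list is empty). In
expectation, this satisfies at least a $\beta/L^2$ fraction of the edges. So
$\beta\le L^2\delta$, and the remaining case has probability at most
$m^2L^2\delta=\eta/3$.

By Jensen's inequality and $(1-1/m)^m\ge e^{-1/(1-1/m)}$,
\[
1-\cov(F)\ge(1-1/m)^{mt}-\tfrac{2\eta}{3}
\ge e^{-(1+\eta/3)s}-\tfrac{2\eta}{3}\ge e^{-s}-\eta .
\]
Since $e^{-s}\ge(1-s/d)_+^d$ for every $d$, case~(b) holds.
\end{proof}

To prove Theorem~\ref{thm:np}, take any $b\ge K$ and form the tuple instance. In
case~(a), Lemma~\ref{lem:tuple} gives $\OPT\le1$. In case~(b), it gives
$\OPT\ge J_d(\varphi_r)-r\eta$ for every $d$, so $\OPT\ge H_r-r\eta$
by~\eqref{eq:limit}. Taking $\eta$ small completes the proof. \qed

\section{Technical details and proofs deferred from
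Section~\ref{sec:round}}\label{app:round}

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:roundlemma}

An exchange removes a color of $B\setminus A$, so it never removes an accepted
color. Thus $D_v$ is always contained in every base of $v$. Residuals never
increase, because the only color inserted is accepted at once.

\begin{lemma}\label{lem:drift}
Condition on the state before an iteration. Fix a node $v$ and a color $a$, let
$\zeta:=\zeta_{v,a}$, and let $\Delta$ be the decrease of this residual in the
iteration. With $c$ denoting the color drawn,
\[
\E[\Delta\cdot\mathbf 1_{c\neq a}]=\zeta(1-\zeta)/k\qquad\text{and}\qquad
\E[\Delta]=\zeta/k .
\]
\end{lemma}

\begin{proof}
We may assume $a\notin D_v$. For each $i$ and each $c\in B_{v,i}\setminus D_v$, the
probability that $c$ is drawn and $v$ picks $i$ is $\lambda_{v,i}/k$. Fix a base
$B\ni a$ of $v$. If $a\in B_{v,i}$, picking $i$ cannot remove $a$ from $B$. If
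$a\notin B_{v,i}$, exactly one color $c\in B_{v,i}\setminus B$ has
$\pi_{B_{v,i},B}(c)=a$, and this color is neither $a$ nor in $D_v$. So $a$ leaves
$B$ with probability $\sum_{i:a\notin B_{v,i}}\lambda_{v,i}/k=(1-\zeta)/k$.
Summing over the bases that contain $a$, with their coefficients, gives the first
identity. In addition, $v$ accepts $a$ with probability $\zeta/k$, and then
$\Delta=\zeta$. This gives the second.
\end{proof}

The sum $\sum_c\zeta_{v,c}$ is the rank of the matroid of $v$ minus $|D_v|$. The
total residual is therefore an integer, and its expectation shrinks by a factor of
$1-1/k$ per iteration. So the algorithm stops after $O(k\log(2k|V|))$ iterations in
expectation, and then each $D_v$ is a base. The quantity
$\zeta_{v,c}+\mathbf 1_{c\in D_v}$ is a bounded martingale, so
$\Pr[c\in D_v]=z_{v,c}$.

Shared draws make the residuals of different nodes dependent. The next lemma shows
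that, for suitable potentials, the dependence can only help. Let $\Psi$ be defined
on $[0,1]^U$ or on $[0,1)^U$. Write $x^{-v}$ for $x$ with coordinate $v$ set to
zero, and $\nabla_v\Psi(x):=\Psi(x)-\Psi(x^{-v})$. Call $\Psi$ \emph{admissible} if
\begin{enumerate}[(i)]
\item $\Psi(x\vee x')+\Psi(x\wedge x')\le\Psi(x)+\Psi(x')$ for all $x,x'$, where
$\vee$ and $\wedge$ are the coordinatewise maximum and minimum, and
\item for each $v$, the ratio $\nabla_v\Psi(x)/x_v$ is nondecreasing in $x_v>0$
when the other coordinates are fixed.
\end{enumerate}

\begin{lemma}\label{lem:jump}
If $\Psi$ is admissible and $0\le\Delta\le x$, then
$\Psi(x-\Delta)\le\Psi(x)-\sum_{v:x_v>0}\frac{\Delta_v}{x_v}\nabla_v\Psi(x)$.
\end{lemma}

\begin{proof}
Repeated use of~(i) gives
$\Psi(x-\Delta)-\Psi(x)\le\sum_v\bigl(\Psi(x-\Delta_v\mathbf 1_v)-\Psi(x)\bigr)$.
By~(ii), $\nabla_v\Psi(x-\Delta_v\mathbf 1_v)\le(1-\Delta_v/x_v)\nabla_v\Psi(x)$,
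so the term of $v$ is at most $-(\Delta_v/x_v)\nabla_v\Psi(x)$.
\end{proof}

Our potential comes from a model with independent lifetimes. Let $\mathcal P$ be a
Poisson point process of intensity $1$ on $(0,\infty)\times(0,1)$, whose
coordinates we call time and height. Let $(\omega_v)_{v\in U}$ be independent
exponential variables of mean $1$, independent of $\mathcal P$. For
$x\in[0,1)^U$, node $v$ has \emph{lifetime} $T_v:=\omega_v/(1-x_v)$, and it is
\emph{hit} if $\mathcal P$ has a point in $(0,T_v]\times(0,x_v]$. Let $\Psi(x)$ be
the probability that some node is hit.

\begin{lemma}\label{lem:poisson}
This function $\Psi$ is admissible, satisfies $\Psi(x)\le g(\max_vx_v)$ when
$|U|\le r$, and obeys
\begin{equation}\label{eq:firststep}
(1-\Psi(x))\max_vx_v=\sum_v(1-x_v)\nabla_v\Psi(x).
\end{equation}
\end{lemma}

\begin{proof}
For fixed $\mathcal P$ and $\omega$, whether $v$ is hit is a nondecreasing function
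of $x_v$ alone. The sets of nodes hit at $x\vee x'$ and at $x\wedge x'$ are thus the
union and the intersection of those hit at $x$ and at $x'$. Since
$S\mapsto\mathbf 1_{S\neq\emptyset}$ is monotone and submodular, $\Psi$ is
nondecreasing and satisfies~(i).

The difference $\nabla_v\Psi(x)$ is the probability that $v$ is the only node hit.
The earliest point of $\mathcal P$ of height at most $x_v$ has the form
$(s,ax_v)$, where $s$ has density $x_ve^{-x_vs}$ and $a$ is independent and uniform
in $(0,1)$. Given this point, $v$ is hit with probability $e^{-(1-x_v)s}$,
independently of the other nodes, and the process is distributed as
\[
\mathcal P_{s,a}:=\bigl(\mathcal P\setminus((0,s]\times(0,x_v])\bigr)
\cup\{(s,ax_v)\}.
\]
Therefore
\[
\frac{\nabla_v\Psi(x)}{x_v}=\int_0^\infty\!\!\int_0^1e^{-s}\,
\Pr[\mathcal P_{s,a}\text{ hits no node other than }v]\,da\,ds .
\]
Increasing $x_v$ deletes more points of $\mathcal P$ and raises the added point.
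Neither change can cause another node to be hit. This proves~(ii).

For~\eqref{eq:firststep}, let $\bar x:=\max_vx_v$ and consider the first event in
time. A point of height at most $\bar x$ arrives at rate $\bar x$ and causes a hit.
The lifetime of $v$ ends at rate $1-x_v$, after which the probability of a hit is
$\Psi(x^{-v})$ by memorylessness. Hence
\[
\Bigl(\bar x+\sum_v(1-x_v)\Bigr)\Psi(x)=\bar x+\sum_v(1-x_v)\Psi(x^{-v}),
\]
which is~\eqref{eq:firststep}.

Finally, let $\psi_j$ be the value of $\Psi$ when $j$ coordinates equal $\bar x$
and the rest are zero. Then $\psi_0=0$, and~\eqref{eq:firststep} gives
$1-\psi_j=\frac{j(1-\bar x)}{j(1-\bar x)+\bar x}(1-\psi_{j-1})$. By monotonicity,
$\Psi(x)\le\psi_{|U|}\le g(\bar x)$.
\end{proof}

We can now finish the proof of Lemma~\ref{lem:round}. Fix $c$ and $U$. Since
$g(1)=1$, we may assume that $z_{v,c}<1$ for all $v\in U$. Let
$x:=(\zeta_{v,c})_{v\in U}$ be the current residuals. Define $Z:=1$ if some node of
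$U$ has accepted $c$, and $Z:=\Psi(x)$ otherwise.

Consider an iteration before any such acceptance. With probability
$\max_vx_v/k$, some node of $U$ accepts $c$ and $Z$ becomes $1$. If $c$ is drawn
and no node of $U$ accepts it, then $x$ is unchanged. If another color is drawn,
Lemmas~\ref{lem:drift} and~\ref{lem:jump} apply. The expected change of $Z$ is thus
at most
\[
\frac1k\Bigl((1-\Psi(x))\max_vx_v-\sum_v(1-x_v)\nabla_v\Psi(x)\Bigr)=0 .
\]
So $Z$ is a bounded supermartingale. It starts at a value of at most
$g(\max_{v\in U}z_{v,c})$ and ends as the indicator of $U\cap S_c\neq\emptyset$.
\qed

\subsection{Proof of Lemma~\ref{lem:concave}}\label{app:concave}

For $x\in[0,1)$, put $t:=x/(1-x)$ and $u_j:=(1+t)/(j+t)$. Then
$Q:=1-g=\prod_{j=1}^r\frac{j}{j+t}$ and $dt/dx=(1+t)^2$. Differentiating with
respect to $x$ gives
\[
g'=Q\,(1+t)\sum_ju_j,\qquad
g''=-Q\,(1+t)^2\Bigl(\bigl(\textstyle\sum_ju_j\bigr)^2-2\sum_ju_j+\sum_ju_j^2\Bigr).
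\]
Thus $g'>0$ and $g'(0)=H_r$. Since $u_1=1$, the last factor of $g''$ equals
$(\sum_ju_j-1)^2+\sum_{j\ge2}u_j^2\ge0$. Concavity extends to $x=1$ by continuity.
\qed

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

The upper bound follows from Theorem~\ref{thm:round}. For the lower bound, we use
the set system behind the gap example of~\cite{lee}. Let $d:=b+1$, let $X$ be the
family of $d$-element subsets of $[k]$ with the uniform measure, and let
$X_c:=\{v\in X\mid c\in v\}$. Then $\size(F)=d|F|/k$. Comparing sampling with and
without replacement, a uniform $d$-set misses $F$ with probability at least
$(1-|F|/k)^d-d^2/k$. So the system is $(d,d^2/k)$-random-like, and its tuple
instance has $\OPT\ge\gamma(r,b)-rd^2/k$ by Lemma~\ref{lem:tuple}.

This instance has no fresh colors, and its total weight is $\sum_c\mu(X_c)=d$. Set
$z_{v,c}:=1/d$ if $c\in v$, and $z_{v,c}:=1$ otherwise. This solution is feasible
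and has value $1$. Letting $k\to\infty$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:ugc}}\label{app:ugc}

The UGC~\cite{khot} states that for every $\delta>0$ there is an $R$ for which it
is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$, on
label cover instances whose maps are bijections.

Let $d:=b+1$ and fix a small rational $\eta>0$. Consider the distribution on
$\{0,1\}^d$ that gives the all-ones vector with probability $1/b^2$ and a uniform
unit vector otherwise. Each coordinate is $1$ with probability
$\frac1{b^2}+\frac{1-1/b^2}{b+1}=\frac1b$, and any two are both $1$ with
probability $1/b^2$. So the coordinates are pairwise independent. Let $\mathcal D$
use this distribution with probability $1-\eta$, and independent bits of mean $1/b$
with probability $\eta$. Then $\mathcal D$ is pairwise independent, has full
support, and gives the zero vector with probability at most $\eta$.

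Let $\xi_1,\dots,\xi_d\in\{0,1\}^R$ be the rows of a matrix whose $R$ columns are
independent samples from $\mathcal D$. Each row consists of independent bits of
mean $1/b$. For a function $Q$ of such a row, let $\mathrm{Inf}_j^{\le D}(Q)$ be
the sum of its squared Fourier coefficients, under this product measure, over the
sets of size at most $D$ that contain $j$. We use the following case of Mossel's
theorem for pairwise independent distributions of full support.

\begin{theorem}[Mossel~\cite{mossel}; see also~\cite{am}]\label{thm:mossel}
There are $\tau>0$ and $D$, depending only on $b$ and $\eta$, such that every
$Q:\{0,1\}^R\to[0,1]$ with $\max_j\mathrm{Inf}_j^{\le D}(Q)<\tau$ satisfies
$\bigl|\E\prod_{i=1}^dQ(\xi_i)-(\E Q)^d\bigr|\le\eta$.
\end{theorem}

Take a unique games instance with $\delta<\min\{\eta/d,\eta\tau^2/(4D)\}$, and add
twins as in Appendix~\ref{app:np} with $M\ge d^3/\eta$. The colors are the pairs
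$(u,\xi)\in U\times\{0,1\}^R$. A random element of $X$ consists of a random
$d$-star and independently drawn rows $\xi_1,\dots,\xi_d$ as above. It belongs to
the sets of the colors $(u_i,\xi_i\circ\pi_{u_iy})$ for $i\in[d]$, so the frequency
is at most $d$. These $d$ colors have the same distribution. For a subfamily $F$,
let $q$ be the probability that the first of them lies in $F$. The $d$ colors are
distinct except with probability at most $d^2/M$, so
$dq-\eta\le\size(F)\le dq$.

Suppose a labeling $\ell$ has value at least $1-\delta$. Let
$F:=\{(u,\xi)\mid\xi(\ell(u))=1\}$, so that $q=1/b$. An element is covered if all
$d$ edges of its star are satisfied and column $\ell(y)$ is nonzero. Thus
$\cov(F)\ge1-2\eta$, and the tuple instance has $\OPT\le\frac{b+1}{b}+2r\eta$.

Now suppose the value is at most $\delta$, and fix any $F$. Let
$Q_u(\xi):=\mathbf 1_{(u,\xi)\notin F}$, and let $Q_y(\xi)$ be the average of
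$Q_u(\xi\circ\pi_{uy})$ over the neighbors $u$ of $y$. Then
$1-\cov(F)=\E_y\E\prod_iQ_y(\xi_i)$ and $\E_y\E Q_y=1-q$.

Call $y$ \emph{influential} if $\mathrm{Inf}_j^{\le D}(Q_y)\ge\tau$ for some $j$,
and label it by such a $j$. Influences are convex and at most $1$, so at least a
$\tau/2$ fraction of the neighbors $u$ of this $y$ have
$\mathrm{Inf}_{\pi_{uy}^{-1}(j)}^{\le D}(Q_u)\ge\tau/2$. Each $Q_u$ has at most
$2D/\tau$ coordinates with influence this large, and we label $u$ by a random one.
If $y$ were influential with probability at least $\eta$, this labeling would have
expected value at least $\eta\tau^2/(4D)>\delta$. So that probability is below
$\eta$. Theorem~\ref{thm:mossel} and Jensen's inequality now give
\[
1-\cov(F)\ge\E_y(\E Q_y)^d-2\eta\ge(1-q)^d-2\eta\ge(1-\size(F)/d)^d-3\eta .
\]
The system is $(d,3\eta)$-random-like, so $\OPT\ge\gamma(r,b)-3r\eta$ by
Lemma~\ref{lem:tuple}. As $\eta\to0$, the ratio between the two bounds tends to
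$\frac{b}{b+1}\gamma(r,b)$. \qed

\section{Technical details and proofs deferred from
Section~\ref{sec:general}}\label{app:general}

\subsection{Proof of Theorem~\ref{thm:general}: the algorithm}

Let $f$ be submodular with $f(\emptyset)=0$. Each function $S\mapsto\E f(S_p)$ is
submodular, and hence so is $P_f$. Differentiating the multilinear extension of $f$
gives $p\frac{d}{dp}\E f(S_p)=\sum_{v\in S}\bigl(\E f(S_p)-\E f((S-v)_p)\bigr)$.
Dividing by $p$ and integrating yields the identity of Hart and
Mas-Colell~\cite{hart},
\begin{equation}\label{eq:hmc}
\sum_{v\in S}\bigl(P_f(S)-P_f(S-v)\bigr)=f(S).
\end{equation}

\begin{lemma}\label{lem:submod}
For every submodular $f:2^V\to\mathbb R$ with $f(\emptyset)=0$ and every color $c$,
the output of Algorithm~\ref{alg:round} satisfies
$\E f(S_c)\le\hat P_f(z_{\cdot,c})$.
\end{lemma}

\begin{proof}
Let $\Psi:=\hat P_f$. The level sets of $x\vee x'$ and $x\wedge x'$ are the unions
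and intersections of those of $x$ and $x'$, which gives condition~(i) of
admissibility. Condition~(ii) holds because the Lov\'asz extension of a submodular
function is convex~\cite{lovasz}. Applying~\eqref{eq:hmc} to each level set gives
$\sum_v\nabla_v\Psi(x)=\hat f(x)$.

Let $x:=\zeta_{\cdot,c}$. Call the set of nodes that accept $c$ in an iteration its
\emph{batch}. Let $Z$ be $\Psi(x)$ plus the sum of $f$ over all batches so far. In
one iteration, this sum grows by $\hat f(x)/k$ in expectation. By
Lemmas~\ref{lem:drift} and~\ref{lem:jump}, the expected change of $\Psi(x)$ is at
most $-\frac1k\sum_v\nabla_v\Psi(x)=-\hat f(x)/k$. So $Z$ is a supermartingale,
and it is bounded because at most $|V|$ batches are nonempty. It starts at
$\hat P_f(z_{\cdot,c})$. At the end, $x=0$ and the batches partition $S_c$, so
$Z\ge f(S_c)$ by submodularity.
\end{proof}

Given an instance of $\alloc(\Gamma)$, let $f_c$ be the sum of the terms of color
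$c$, viewed as a function on $2^V$. The potential is linear in the function, so
$P_{f_c}\le\rho(\Gamma)f_c$. Minimize $\sum_c\hat f_c(z_{\cdot,c})$ with each
$z_{v,\cdot}$ in its base polytope. This relaxation is solvable in polynomial time
by the ellipsoid method~\cite{gls}. By Lemma~\ref{lem:submod},
Algorithm~\ref{alg:round} turns an optimal $z$ into a solution of expected cost at
most $\rho(\Gamma)\sum_c\hat f_c(z_{\cdot,c})\le\rho(\Gamma)\,\OPT$. \qed

\subsection{Proof of Theorem~\ref{thm:general}: hardness}

Choose $f\in\Gamma$ and $S$ with $P_f(S)>\rho f(S)$. The polynomial
$\varphi(p):=\E f(S_p)$ has $\varphi(0)=0$ and $\varphi(1)=f(S)$. It is concave on
$[0,1]$, because $\varphi''$ is a sum of expected second differences of $f$.

Take a set system from Lemma~\ref{lem:feige} and split each element into $M$ copies
of equal measure. This changes neither $\size$ nor $\cov$. Every element $v$ becomes
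a node that must choose one color from the list $\{c\mid v\in X_c\}$. For each $c$
and each tuple $(v_i)_{i\in S}\in X_c^S$, create a term with color $c$, function
$f$, and weight $\mu(X_c)^{1-|S|}\prod_i\mu(v_i)$. Its arguments in $S$ are the
nodes $v_i$. Its other arguments are dummy nodes whose lists contain only a fresh
color.

A solution is a partition of $X$ into sets $S_c\subseteq X_c$. With
$p_c:=\mu(S_c)/\mu(X_c)$, its cost is exactly $\sum_c\mu(X_c)\varphi(p_c)$. Terms
with a repeated node are not allowed, so we delete them. Their total weight is at
most $K|S|^2/M$. For large $M$, deleting them lowers each cost by at most $\eta$.

In case~(a) of Lemma~\ref{lem:feige}, the partitioning subfamily gives a solution
of cost at most $\varphi(1)=f(S)$. In case~(b), Lemma~\ref{lem:major}
and~\eqref{eq:limit} show that every solution costs at least
\[
P_f(S)-\eta\,\bigl(1+\varphi'(0)-\varphi'(1)\bigr).
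\]
For small $\eta$, this exceeds $\rho f(S)$. A $\rho$-approximation algorithm would
therefore distinguish the two cases. \qed

\end{document}
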